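\documentclass[12pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\spn}{span}

\title[Mixtures on Arbitrary and Random Trees]{Generic Identifiability of Large Phylogenetic Mixtures on Arbitrary and on Random Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kagy and Sullivant proved generic identifiability of phylogenetic mixtures
with up to about $\kappa^{n/2}$ classes, on $n$ leaves and $\kappa$ states,
when the trees share a tripartition and the substitution model has four
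technical properties. We treat arbitrary binary trees, and every analytically
parametrized Markov model with independent edge parameters that contains the
identity matrix, a positive matrix and a positive root distribution.
If the model spans a linear space of dimension at least $N$ on each tree,
then $N^{1-o(1)}$ classes are generically identifiable. This exponent is
optimal. The loss is polynomial in $n$ when the model is invariant under a
transitive group of permutations of the states, and an example shows that a
polynomial loss beyond the parameter count does occur. For almost all tuples
of trees, $\kappa^n/n^{O(1)}$ classes are generically identifiable in each
of our models. For the Jukes-Cantor model this is exponentially more than a
same tree mixture allows. For the strand symmetric model we locate the
threshold to within $O(n)$ classes.
\end{abstract}

\maketitle

\section{Introduction}

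A phylogenetic model describes how a character with $\kappa$ states changes
along the edges of a tree whose $n$ leaves are the observed taxa. Each edge
carries a transition matrix, and a substitution model says which matrices are
allowed. Familiar choices for DNA are the Jukes-Cantor model (JC), the Kimura
models (K2P and K3P), the strand symmetric model (SSM) and the general Markov
model (GMM). In a mixture, the sites fall into $r$ hidden classes, each with
its own tree and its own matrices. Inference under a mixture makes sense only
if the distribution at the leaves determines the classes. We ask how large
$r$ can be for this to hold at generic parameter values.

For unrestricted trees, the tree parameters are known to be generically
identifiable in two class mixtures under JC and K2P \cite{APRS} and under K3P
and the two state symmetric model \cite{HS}, and in three class mixtures
under JC \cite{LS}. Ba\~nos et al.\ \cite{Banos} showed that a broad family
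of group-based mixtures have the expected dimension when $n\geq 2r+5$.
Mossel and Roch \cite{MR} obtained identifiability for randomly labeled
trees in the large tree limit, with a fixed number of classes and bounded
branch lengths. In the opposite direction, Casanellas, Fern\'andez-S\'anchez
and Kedzierska \cite{CFK} bounded the number of identifiable classes by
comparing the number of parameters with the dimension of the linear space
spanned by all mixtures.

Exponentially many classes were first reached by Rhodes and Sullivant
\cite{RS}, for GMM on trees with a common tripartition. The work closest to
ours is that of Kagy and Sullivant \cite{KS}. Their main theorem applies to a
model on $\kappa>2$ states that is standard and has the rank property, the
extended rank property and the No Shuffling Property. It allows
$r\leq\kappa^{k-1}$ classes when the trees share a tripartition with two
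parts of size at least $k$, so that $n\geq 2k+1$. For the five models above
they state the range $r\leq 2^k-k$.

The goal of this paper is to remove the common tripartition and the four
properties, and to find the correct exponential growth rate of $r$. We assume
that the model is analytic and contains the identity matrix, a positive
matrix and a positive root distribution. There turn out to be two growth
rates. In the worst case the rate is that of the dimension of the linear span
of the model on one tree. For almost all tuples of trees it is $\kappa^n$,
whatever the model. For JC these are about $2.618^n$ and $4^n$, compared with
about $1.414^n$ in \cite{KS}. As in \cite{KS}, the results are generic, and
the parameters of different edges and classes vary independently.

We work with tangent spaces in place of Kruskal's theorem. The passage from
tangent spaces to uniqueness follows a strategy from the theory of secant
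varieties \cite{CO,MM}. The main new step is to show that a subspace which
meets the generic tangent space of a tree model must be very large.

Section \ref{sec:results} states the results and Section \ref{sec:branches}
sets up notation. Section \ref{sec:criterion} gives a criterion for
identifiability, which is verified for arbitrary trees in Section
\ref{sec:rank} and for random trees in Section \ref{sec:random}. Section
\ref{sec:ssm} treats the strand symmetric model, and Section
\ref{sec:example} constructs models that fall short of the parameter count.

\section{Definitions and Statement of Main Results}\label{sec:results}

All trees are binary, have leaf set $[n]$, and are rooted at an interior
vertex. \emph{Generic} means outside a set of Lebesgue measure zero. A matrix
or vector is \emph{positive} if all of its entries are.

\begin{definition}
An \emph{admissible model} $\mu$ on $\kappa\geq2$ states consists of real
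analytic maps $z\mapsto M(z)$ and $q\mapsto p(q)$, defined on connected open
subsets of $\rr^a$ and $\rr^b$, each with injective differential at some
point. The case $b=0$ is allowed. Here $M(z)$ is a $\kappa\times\kappa$
matrix with row sums $1$, and $p(q)\in\rr^\kappa$ has sum $1$. We require
that some $M(z)$ is the identity, some $M(z)$ is positive, and some $p(q)$ is
positive.

The model is \emph{symmetric} if a transitive group of permutations of the
states preserves the set of matrices $M(z)$ and the set of vectors $p(q)$.
\end{definition}

Every equivariant model is admissible. So is $M(z)=\exp(zQ)$ for any fixed
irreducible rate matrix $Q$ and positive root distribution, which covers
amino acid and codon models. JC, K2P, K3P, SSM and GMM are symmetric. We
permit negative entries so that boundary points of the stochastic parameter
space can be included. The positive parameters form a nonempty open set, so
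generic statements apply to them.

Given $q$ and a parameter $z_e$ for each edge of $T$, let $\psi_T(q,z)$ be
the joint distribution at the leaves, with root distribution $p(q)$ and
transition matrices $M(z_e)$. Write $M^\mu_T$ for the image of $\psi_T$.

\begin{definition}
A tuple $\bT=(T_1,\ldots,T_r)$ is \emph{identifiable} if the following holds
for generic weights $\pi_i$ and generic parameters of distributions
$P_i\in M^\mu_{T_i}$. Whenever
\[
\pi_1P_1+\cdots+\pi_rP_r=\pi'_1P'_1+\cdots+\pi'_rP'_r
\]
with any weights $\pi'_j$, any trees $T'_j$ and any $P'_j\in M^\mu_{T'_j}$,
the terms on the right can be reordered so that $\pi'_i=\pi_i$, $P'_i=P_i$,
and $T'_i=T_i$ as unrooted trees.
\end{definition}

The competing trees are unrestricted. Since each $P_i$ is recovered, the
numerical parameters of an identifiable mixture are determined to the same
extent as on a single tree.

Three numbers enter the results. The first is
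\[
d=1+b+(2n-3)a\leq 2\kappa^2n,
\]
the number of parameters of one class, including its weight. The second is
$N_T=\dim\spn M^\mu_T$, which is $\kappa^n$ minus the number of independent
linear invariants of $T$. The third is the minimum $w$, over all states $s$,
of the dimension spanned by the $s$th rows of the matrices $M(z)$. In an
admissible model $w\geq2$.

\begin{theorem}\label{thm:main}
Let $\mu$ be admissible, let $T_1,\ldots,T_r$ be any trees on $n\geq7$
leaves, and let $N=\min_iN_{T_i}$. Then $(T_1,\ldots,T_r)$ is identifiable
under each of the following conditions:
\begin{enumerate}
\item $rd\leq w^{n-3}$;
\item $rd\leq N\kappa^{-3n^{0.7}}$;
\item $\mu$ is symmetric and $rd\leq Nn^{-3\log_2\kappa}$.
\end{enumerate}
Conversely, the $r$-tuple $(T,\ldots,T)$ is not identifiable if $rd>N_T$.
\end{theorem}

The proof also gives $N_T\geq w^{n-3}$. So in every admissible model the
largest number of identifiable classes on $T$ is $N_T^{1-o(1)}$. For most
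tuples of trees the obstruction from linear invariants disappears, up to a
polynomial factor.

\begin{theorem}\label{thm:random}
For each $\kappa$ there is a constant $C$ with the following property. Let
$\mu$ be an admissible model on $\kappa$ states, let $n\geq7$, and let
$r\leq\kappa^n/n^C$. Take any $r$ trees and relabel their leaves by
independent uniformly random permutations. The resulting tuple is
identifiable with probability at least $1-2^{1-n}$. In particular, all but a
fraction $2^{1-n}$ of the $r$-tuples of trees are identifiable.
\end{theorem}

No tuple is identifiable when $rd>\kappa^n$, so this range is optimal apart
from the value of $C$.

\begin{exmp}
For JC we have $d=2n-2$ and $w=2$, and $N_T$ is the Fibonacci number
$F_{2n-1}$, where $F_1=F_2=1$ \cite{SF,SS}. For $n\geq7$, every tuple is
therefore identifiable when
\[
(2n-2)r\leq\max\{2^{n-3},\,F_{2n-1}/n^6\}.
\]
Same tree mixtures fail once $(2n-2)r>F_{2n-1}$, while almost all tuples
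remain identifiable up to $r=4^n/n^C$. For K2P we have $w=3$, and for K3P,
SSM and GMM we have $w=4$. In all five models, condition (1) alone exceeds
the range $r\leq2^k-k$ of \cite{KS} for every $n\geq14$.
\end{exmp}

For some models the parameter count is almost exact.

\begin{theorem}\label{thm:ssm}
Let $G$ be an elementary abelian $2$-group acting freely on the states. Let
$\mu$ consist of all $G$-equivariant transition matrices and all
$G$-invariant root distributions, and put $\rho=\kappa^n/(|G|d)$. For
$n\geq7$, every $r$-tuple of trees is identifiable if $r\leq\rho-2d$, and
none is if $r>\rho$.
\end{theorem}

For SSM, $|G|=2$ and $d=12n-16$, so $\rho=4^n/(24n-32)$. The theorem gives
the same $\rho$ for K3P and GMM. One might expect $N_T/d$ to be the threshold
for same tree mixtures in every model. This is false.

\begin{theorem}\label{thm:example}
For every $k\geq1$ there is a symmetric admissible group-based model on
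$\kappa=2\cdot4^k$ states with the following property. For each $n=2^h+1$,
$h\geq1$, there is a tree $T$ such that the $r$-tuple $(T,\ldots,T)$ is not
identifiable when $r>N_T\,(n-1)^{1-k/4}$.
\end{theorem}

For these values of $\kappa$, the exponent $3\log_2\kappa$ in Theorem
\ref{thm:main}(3) therefore cannot be lowered below $(\log_2\kappa-17)/8$.
Its order of growth in $\kappa$ is correct.

\section{Branches and Tangent Spaces}\label{sec:branches}

For a set $B$ of leaves let $H_B=(\rr^\kappa)^{\otimes B}$, and let
$H=H_{[n]}$. Collect the parameters of one class as
$\theta=(\pi,q,z)\in\rr^d$, and put
\[
x_T(\theta)=\pi\,\psi_T(q,z)\in H .
\]
The entries of $x_T(\theta)$ sum to $\pi$. Uniqueness of a decomposition is
unaffected by rescaling all weights, so we drop the condition that they sum
to $1$. The \emph{tangent space} $\tau_\theta$ is the image of the
differential of $x_T$ at $\theta$. It contains $x_T(\theta)$.

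A matrix of analytic functions on a connected open set has its maximum rank
at generic points. We use this constantly, together with Fubini's theorem,
which lets us choose generic parameters one group at a time.

\begin{lemma}\label{lem:single}
For generic $\theta$ we have $\dim\tau_\theta=d$, and $\psi_T(q,z)$ lies in
$M^\mu_{T'}$ only if $T'=T$ as unrooted trees.
\end{lemma}

\begin{proof}
On a fixed binary tree, a positive root distribution and positive invertible
transition matrices are determined by the leaf distribution up to permuting
the states at interior vertices \cite{Chang}. So $x_T$ is finite-to-one on a
nonempty open set, and its generic rank is $d$.

If $T'\neq T$, some split of $T'$ separates leaves $i,j$ from leaves $k,l$
while $T$ displays the quartet $ik|jl$. Every point of $M^\mu_{T'}$ has a
marginal on these leaves whose $ij|kl$ flattening has rank at most $\kappa$.
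For positive invertible parameters on $T$, this flattening is equivalent to
the diagonal matrix of joint probabilities at the two interior vertices of
the quartet. It has rank $\kappa^2$.
\end{proof}

\begin{definition}
A subspace $U\subseteq H$ \emph{catches} $T$ if $U\cap\tau_\theta\neq0$ for
generic $\theta$. A tuple $(T_1,\ldots,T_r)$ is \emph{independent} if the sum
of its $r$ tangent spaces is direct for generic $\theta_1,\ldots,\theta_r$.
\end{definition}

If $U$ does not catch $T$, then $U\cap\tau_\theta=0$ for generic $\theta$.

\begin{lemma}\label{lem:negative}
A tuple that is not independent is not identifiable. This applies if all
$M^\mu_{T_i}$ lie in a subspace of dimension less than $rd$. It also applies
if a subspace of dimension less than $r$ catches every $T_i$.
\end{lemma}

\begin{proof}
The map $\sum_ix_{T_i}(\theta_i)$ has generic rank less than $rd$. Through a
generic point there is thus a curve on which it is constant. Each $x_{T_i}$
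is locally injective there, so the summands vary along the curve. In both
listed cases the tangent spaces are dependent by a dimension count.
\end{proof}

Deleting an edge of $T$ leaves two \emph{branches}, and the deleted edge is
the \emph{stem} of each. We use the same letter for a branch and its leaf
set. The parameters $\theta_B$ of a branch $B$ are those of its edges,
excluding the stem, together with $q$ if $B$ contains the root.

Fix the state $s$ at the end of the stem outside $B$. Multiply the transition
probabilities on $B$ and its stem, and the root probability if $B$ contains
the root, and sum over the states at the interior vertices of $B$. This gives
a tensor $b_s\in H_B$. If $B$ is a leaf, $b_s$ is row $s$ of the stem matrix.
Otherwise $B$ consists of two branches $B'$ and $B''$ whose stems meet at a
vertex $u$. We write $B=B'\cup B''$, and we have
\begin{equation}\label{eq:rec}
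b_s=\sum_{t}\gamma_{st}\,b'_t\otimes b''_t .
\end{equation}
Here $\gamma$ is the stem matrix or its transpose, multiplied on the right by
$\operatorname{diag}(p)$ if $u$ is the root.

Let $V_B$ be the span of $b_1,\ldots,b_\kappa$ when the stem matrix is
invertible. It depends only on $\theta_B$. Call $\theta$ \emph{regular} if
$\dim\tau_\theta=d$, all matrices are invertible, and $\pi$ and all entries
of the matrices and of $p$ are nonzero. Regular points are open and generic.
At such a point, induction with \eqref{eq:rec} shows that the $b_s$ are a
basis of $V_B$, and so are the $b'_s\otimes b''_s$.

If $A$ and $B$ are the two branches of an edge, then
$x_T=\sum_sa_s\otimes b_s$, where the $a_s$ are a basis of $V_A$ depending
only on $\theta_A$ and $\pi$. By the product rule,
\begin{equation}\label{eq:leibniz}
\tau_\theta\subseteq V_A\otimes H_B+H_A\otimes V_B .
\end{equation}

\section{A General Criterion for Identifiability of Mixtures}
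\label{sec:criterion}

Massarenti and Mella \cite{MM} deduce identifiability for an irreducible
variety from nondefectivity of a higher secant variety and nondegeneracy of
the Gauss map. We need a statement of this kind for several analytic families
at once, and we prove it directly. The first lemma is the nondegeneracy of
the Gauss map. We write $x=x_T$, and $\partial_\xi$ for the derivative in a
constant direction $\xi\in\rr^d$.

\begin{lemma}\label{lem:gauss}
Let $n\geq7$ and let $\theta$ be generic. If
$\partial_\eta\partial_\xi x\in\tau_\theta$ for every $\eta$, then
$v=\partial_\xi x$ is a multiple of $x$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the branches of an edge, with $\#B\geq2$. We first show
that
\begin{equation}\label{eq:still}
v\in V_A\otimes H_B.
\end{equation}
Choose a cherry in $B$. No row of $M(z)$ is constant, because $w\geq2$. So
there is a direction $\eta$ in the parameters of one pendant edge of the
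cherry such that every row of $\partial_\eta M$ is nonzero. Such a row sums
to $0$, and hence is independent of the corresponding row of $M$. The rows of
the other pendant matrix are independent. By \eqref{eq:rec}, the $2\kappa$
vectors $b_s,\partial_\eta b_s$ are independent for the cherry, and then by
induction for $B$.

Project to $(H_A/V_A)\otimes(H_B/V_B)$. By \eqref{eq:leibniz} this kills
$\tau_\theta$. Since $a_s$ does not involve the chosen pendant edge,
$\partial_\eta\partial_\xi x$ maps to
$\sum_s[\partial_\xi a_s]\otimes[\partial_\eta b_s]$. The second factors are
independent, so $\partial_\xi a_s\in V_A$ for all $s$. This proves
\eqref{eq:still}.

Since $n\geq7$, some edge $uu'$ has at least three leaves on each side. Write
$x=\sum_{s,t}x_{st}$ according to the states $s,t$ at $u,u'$. At a regular
point the $\kappa^2$ tensors $x_{st}$ are independent. Name the three
branches at $u$ as $A,B,C$ with $\#B,\#C\geq2$, and let $a_s,b_s,c_s$ be
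their tensors. Two applications of \eqref{eq:still} give
\[
v=\sum_sa_s\otimes b_s\otimes y_s=\sum_sa_s\otimes y'_s\otimes c_s
\]
for some $y_s,y'_s$. The $a_s$ are independent, so each $y_s$ is a multiple
of $c_s$. Thus $v=\sum_{s,t}\alpha_sx_{st}$ for scalars $\alpha_s$. The same
argument at $u'$ gives $v=\sum_{s,t}\beta_tx_{st}$. Hence $\alpha_s=\beta_t$
for all $s,t$, and $v$ is a multiple of $x$.
\end{proof}

\begin{prop}\label{prop:criterion}
Let $n\geq7$. A tuple $\bT=(T_1,\ldots,T_r)$ is identifiable under either of
the following conditions:
\begin{enumerate}
\item[(a)] no subspace of dimension less than $rd$ catches any $T_j$;
\item[(b)] for each $j$, appending $d-1$ copies of $T_j$ to $\bT$ gives an
independent tuple.
\end{enumerate}
\end{prop}

\begin{proof}
Write $x_i=x_{T_i}(\theta_i)$, with tangent space $\tau_i$. Put
$\Psi=\sum_ix_i$, $S=\sum_i\tau_i$ and $X=\spn(x_1,\ldots,x_r)$.

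\emph{Step 1.} Fix $i$ and a coordinate direction $\eta$, and let
$O=\{\partial_\eta\partial_\xi x_i:\xi\in\rr^d\}$. We claim that generically
the sum of $\tau_i+O$ and the spaces $\tau_j$, $j\neq i$, is direct.

We may take $i=1$. The weight direction $\xi$ contributes a vector of
$\tau_1$, so $O$ has dimension at most $d-1$ modulo $\tau_1$. If the claim
fails, then for some $j\geq2$ and generic $\theta_1,\ldots,\theta_{j-1}$ the
space $U=O+\tau_1+\cdots+\tau_{j-1}$ catches $T_j$. Since $\dim U<rd$, this
contradicts (a). Moreover, each of $d$ generic tangent spaces of $T_j$
contains a nonzero vector of $U$. These $d$ vectors are dependent modulo
$\tau_1+\cdots+\tau_{j-1}$, which contradicts (b).

\emph{Step 2.} By Step 1, $\Psi$ is generically an immersion. Consider
\[
Z=\{\partial_\xi\Psi:\ \xi\in\rr^{rd},\
\partial_\eta\partial_\xi\Psi\in S\text{ for all }\eta\in\rr^{rd}\}.
\]
A change of coordinates alters the second derivatives by elements of $S$, so
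$Z$ does not depend on the coordinates. Let $\xi=(\xi_1,\ldots,\xi_r)$
satisfy the displayed condition. For a coordinate direction $\eta$ of class
$i$ we get $\partial_\eta\partial_{\xi_i}x_i\in S$, and Step 1 puts this
vector in $\tau_i$. Lemma \ref{lem:gauss} now gives
$\partial_{\xi_i}x_i\in\rr x_i$. Hence generically $Z\subseteq X$.

\emph{Step 3.} Fix one of the finitely many competing tuples $\bT'$, with
summands $y_j$ and sum $\Psi'$. Let $\theta$ and $\theta'$ now denote the
parameters of all $r$ classes. Consider the pairs $(\theta,\theta')$ such
that $\Psi(\theta)=\Psi'(\theta')$ but the $y_j$ are not a reordering of the
$x_i$. They form a semianalytic set, and hence a countable union of analytic
manifolds. Suppose that its projection to $\theta$ has positive measure. By
Sard's theorem the projection has an analytic section
$\theta'=\sigma(\theta)$ on some open set. Shrink this set so that $\Psi$ is
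an immersion. From $\Psi=\Psi'\circ\sigma$ we see that $\sigma$ is a local
diffeomorphism and that $\Psi'$ is an immersion. In particular $y_j\neq0$.

Compute $Z$ in the coordinates $\theta'$. The weight direction of class $j$
satisfies the condition defining $Z$, so $y_j\in Z\subseteq X$. Thus
$y_j=\sum_ic_{ji}x_i$ with analytic coefficients $c_{ji}(\theta)$, and
\[
\partial_\xi y_j\equiv\sum_ic_{ji}\,\partial_{\xi_i}x_i\pmod X .
\]
As $\xi$ varies, the right side spans a space of dimension
$(d-1)\cdot\#\{i:c_{ji}\neq0\}$ modulo $X$. The left side lies in a tangent
space of $T'_j$, which has dimension $d$ and contains $y_j\in X$. So exactly
one $c_{ji}$ is nonzero for each $j$. The $x_i$ are independent and
$\sum y_j=\sum x_i$, so the $y_j$ are a reordering of the $x_i$. This is a
contradiction.

The summands $x_i$ are therefore generically unique. Their entry sums give
the weights, and Lemma \ref{lem:single} gives the trees.
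\end{proof}

\section{The Rank Property for an Arbitrary Model}\label{sec:rank}

In this section we bound the dimension of a subspace that catches a tree, and
prove Theorem \ref{thm:main}. The linear maps in the next definition are
needed only in Section \ref{sec:random}.

\begin{definition}
Let $B$ be a branch and $f$ a linear map on $H_B$. Let $c(B,f)$ be the
largest $m\geq0$ such that $f(V_B^1)+\cdots+f(V_B^m)$ has dimension
$m\kappa$, where $V_B^1,\ldots,V_B^m$ come from $m$ generic values of
$\theta_B$. Let $L_s(B)$ be the span of the tensors $b_s$ over all parameters
of $B$ and its stem, and put
\[
\delta(B,f)=\min_s\dim f(L_s(B)),\qquad N(B)=\dim\sum_sL_s(B).
\]
We omit $f$ when it is the identity.
\end{definition}

The inequality $c(B)\geq r$ is the rank property of \cite{KS} for $r$ copies
of one branch. It alone controls the tangent spaces.

\begin{prop}\label{prop:three}
If $U$ catches $T$, then there is an interior vertex of $T$, with branches
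$A,B,C$, such that for all linear maps $f_A,f_B,f_C$ on $H_A,H_B,H_C$,
\[
\dim\,(f_A\otimes f_B\otimes f_C)(U)\geq c(A,f_A)\,c(B,f_B)\,c(C,f_C).
\]
\end{prop}

\begin{proof}
On a small open box of regular parameters, choose a continuous nowhere zero
vector $v(\theta)\in U\cap\tau_\theta$. Say that a branch $D$ \emph{moves} if
$v(\theta)\notin V_D\otimes H_{[n]\setminus D}$ somewhere in the box. A
single leaf never moves.

Suppose that some branch moves, and let $D=A\cup B$ be one with the fewest
leaves. Let $C$ be the complementary branch. Shrink the box so that
$v\notin V_D\otimes H_C$ throughout. Since $A$ and $B$ do not move,
\begin{equation}\label{eq:AB}
v\in V_A\otimes V_B\otimes H_C .
\end{equation}
By \eqref{eq:leibniz}, the image $\bar v$ of $v$ in $(H_D/V_D)\otimes H_C$
satisfies
\begin{equation}\label{eq:C}
0\neq\bar v\in(H_D/V_D)\otimes V_C .
\end{equation}

Inside the box choose $c(A,f_A)$ generic values $\theta_A^i$, and likewise
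values $\theta_B^j$ and $\theta_C^k$. Fix all remaining parameters, and let
$v_{ijk}\in U$ be the value of $v$ at $(\theta_A^i,\theta_B^j,\theta_C^k)$.
Suppose that $f_A\otimes f_B\otimes f_C$ kills $\sum\alpha_{ijk}v_{ijk}$.
The sum of the spaces $V_A^i\otimes V_B^j$ is direct, and $f_A\otimes f_B$ is
injective on it. So \eqref{eq:AB} gives
\[
\sum_k\alpha_{ijk}\,(\mathrm{id}\otimes f_C)(v_{ijk})=0
\qquad\text{for each }i,j.
\]
For fixed $i,j$ the space $V_D$ does not depend on $k$, so we may reduce this
equation modulo $V_D$. The sum of the $V_C^k$ is direct and $f_C$ is
injective on it. By \eqref{eq:C}, every $\alpha_{ijk}$ is zero.

If no branch moves, take any interior vertex. Then
$0\neq v_{ijk}\in V_A^i\otimes V_B^j\otimes V_C^k$, and the images of the
$v_{ijk}$ are again independent.
\end{proof}

Next we estimate $c(B)$ by two recursions that feed into each other.

\begin{lemma}\label{lem:recursion}
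Let $B=B'\cup B''$, in either order. For linear maps $f'$ on $H_{B'}$ and
$f''$ on $H_{B''}$,
\begin{align}
c(B,f'\otimes f'')&\geq c(B',f')\,\delta(B'',f''),\label{eq:c}\\
\delta(B)&\geq c(B')\,N(B'')/\kappa,\label{eq:delta}\\
N(B)&\leq N(B')\,N(B'').\label{eq:N}
\end{align}
\end{lemma}

\begin{proof}
Choose $c(B',f')$ generic parameter values for $B'$ and its stem, indexed by
$i$. The vectors $f'(b'_s(i))$ are independent as both $s$ and $i$ vary.
Choose $\delta(B'',f'')$ generic values for $B''$ and its stem, indexed by
$j$. For each fixed $s$, the vectors $f''(b''_s(j))$ are independent. Hence
all the vectors $f'(b'_s(i))\otimes f''(b''_s(j))$ are independent. Those
with a given $(i,j)$ span the image of one space $V_B$. Independence at these
values implies independence at generic values, which proves \eqref{eq:c}.

For \eqref{eq:delta}, choose $c(B')$ values $i$ as above. Pick $t$ with
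$\dim L_t(B'')\geq N(B'')/\kappa$, and values $j$ for which the $b''_t(j)$
form a basis of $L_t(B'')$. Fix $\gamma$ in \eqref{eq:rec} with no zero
entry, and fix any $s$. In a relation $\sum\alpha_{ij}b_s(i,j)=0$, the
coefficient of $b'_t(i)$ is $\gamma_{st}\sum_j\alpha_{ij}b''_t(j)$. This must
vanish, so all $\alpha_{ij}$ are zero.

Finally, \eqref{eq:N} is immediate from \eqref{eq:rec}.
\end{proof}

\begin{lemma}\label{lem:bounds}
Let $B$ have $m$ leaves, and let $\alpha=\log_2\frac{1+\sqrt5}{2}<0.7$. Then
\begin{enumerate}
\item $c(B)\geq w^{m-1}$;
\item $c(B)\geq N(B)\,\kappa^{1-2m^\alpha}$;
\item if $\mu$ is symmetric, $c(B)\geq N(B)\,(2m)^{-\log_2\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A leaf has $c=1$ and $N=\kappa$, so all three statements hold for $m=1$.

(1) Put the identity on all edges of a branch, including its stem, except the
pendant edges of its own leaves. Then $b_s$ is a multiple of the tensor
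product of the $s$th rows of the pendant matrices, and the multiple is
nonzero if $p$ is positive. So $\delta(B)\geq w^{\#B}$ for every branch. Now
use \eqref{eq:c} and induction.

(2) Put $g(B)=1+\log_\kappa(N(B)/c(B))$. We must show $g(B)\leq2m^\alpha$.
For $m=2$ we have $g\leq3<2\cdot2^\alpha$. For $m\geq3$, write
$B=B'\cup B''$ with $\#B'\leq\#B''$, and $B''=B_1\cup B_2$ with
$\#B_1\leq\#B_2$. Lemma \ref{lem:recursion} gives
\[
c(B)\geq c(B')\,c(B_1)\,N(B_2)/\kappa,\qquad
N(B)\leq N(B')\,N(B_1)\,N(B_2).
\]
Hence $g(B)\leq g(B')+g(B_1)$. If $\#B'=ym$, then $y\leq\frac12$ and
$\#B_1\leq(1-y)m/2$. The function $y^\alpha+((1-y)/2)^\alpha$ increases on
$(0,\frac12]$, and its value at $\frac12$ is $2^{-\alpha}+4^{-\alpha}=1$.
This completes the induction.

(3) Permuting the states carries $L_s(B)$ onto $L_t(B)$ for any $s,t$. So
$\delta(B)\geq N(B)/\kappa$ for every branch. Taking $\#B'\leq m/2$ in
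\eqref{eq:c} and \eqref{eq:N}, we get by induction
\[
\frac{N(B)}{c(B)}\leq\kappa\,\frac{N(B')}{c(B')}
\leq\kappa\,m^{\log_2\kappa}=(2m)^{\log_2\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $U$ catch a tree $T$. By Proposition \ref{prop:three},
$\dim U\geq c(A)c(B)c(C)$ for the branches at some vertex. We have
$\#A+\#B+\#C=n$ and $N_T\leq N(A)N(B)N(C)$. Lemma \ref{lem:bounds} and
concavity give
\[
\dim U\geq w^{n-3},\qquad
\dim U\geq N_T\,\kappa^{-6(n/3)^\alpha}\geq N_T\,\kappa^{-3n^{0.7}},
\]
and for a symmetric model
\[
\dim U\geq N_T\,(2n/3)^{-3\log_2\kappa}\geq N_T\,n^{-3\log_2\kappa}.
\]
So each of (1), (2) and (3) implies condition (a) of Proposition
\ref{prop:criterion}. The converse follows from Lemma \ref{lem:negative}.
Taking $U=\spn M^\mu_T$ also shows that $N_T\geq w^{n-3}$.
\end{proof}

\section{Mixtures on Randomly Labeled Trees}\label{sec:random}

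The symmetric group $\mathfrak S_n$ acts on $H$ by permuting the factors, and
$g\in\mathfrak S_n$ carries the tangent spaces of $T$ to those of the
relabeled tree $gT$. We show that every nonzero vector in a generic tangent
space has a component in a very large irreducible representation. A random
relabeling is then unlikely to move it into a given small subspace. Implied
constants in this section depend only on $\kappa$.

A \emph{determinant contraction} of $H_B$ is a linear map that applies
$\det:(\rr^\kappa)^{\otimes\kappa}\to\rr$ to some disjoint ordered sets of
$\kappa$ leaves, and is the identity on the remaining leaves.

\begin{lemma}\label{lem:det}
Let $B$ be a branch and let $0\leq 2k\leq\#B$. There is a determinant
contraction $f$ of $H_B$, with fewer than $2k+2\kappa$ remaining leaves, such
that $\delta(B,f)\geq2^k$.
\end{lemma}

\begin{proof}
Select an even number of leaves of $B$, omitting at most one. Consider the
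edges with an odd number of selected leaves on each side. Every interior
vertex meets zero or two of them. So they form vertex-disjoint paths in $B$
that join the selected leaves in pairs. Set aside $k$ pairs. Arrange the
others in groups of $\kappa$ pairs, with fewer than $\kappa$ pairs left over.
In each group, let $f$ apply one determinant to the first members of the
pairs and another to the second members, in the same order.

Take $p$ positive. Put the identity on the edges of the paths, and a positive
matrix on all other edges, including the stem. Given a subset $J$ of the $k$
pairs set aside, change one pendant matrix in each pair of $J$ to a positive
matrix. For each $s$, the resulting tensor $b_s^J$ is nonnegative. Its
support consists of the patterns that are constant on every pair outside $J$.

On such a pattern the two determinants of a group are equal. Their product is
$1$ if the $\kappa$ pairs have distinct states, and $0$ otherwise. No
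cancellation occurs, so the support of $f(b_s^J)$ consists of the patterns on
the remaining leaves that are constant on every remaining pair outside $J$. A
pattern that is nonconstant on exactly the pairs of $J$ lies in the support
of $f(b_s^{J'})$ if and only if $J\subseteq J'$. Hence the $2^k$ tensors
$f(b_s^J)$ are independent.
\end{proof}

Put $\Delta=nd^4$.

\begin{lemma}\label{lem:spread}
For all sufficiently large $n$ there is a number $R$, with
$\kappa^n/n^{O(1)}\leq R\leq\kappa^n$, such that the following holds for
every tree $T$. The sum $E$ of $nd^3$ generic tangent spaces of $T$ is
direct, and for every subspace $W\subseteq H$ and uniformly random
$g\in\mathfrak S_n$,
\[
\Pr(gE\cap W\neq0)\leq\frac{\Delta\dim W}{R}.
\]
\end{lemma}

\begin{proof}
Let $k$ be least with $2^k>\Delta$. Put
\[
n_0=3+2k+6\kappa\log_2n=O(\log n),\qquad m=\lceil(n-n_0)/\kappa\rceil.
\]
By Schur-Weyl duality \cite{FH}, $H=\bigoplus_\lambda H^\lambda$ over the
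partitions $\lambda$ of $n$ with at most $\kappa$ rows, where $H^\lambda$ is
the isotypic component of type $\lambda$ for both $\mathfrak S_n$ and
$\mathrm{GL}_\kappa$. Let $H^+$ be the sum of the components with
$\lambda_\kappa\geq m$, and $H^-$ the sum of the others.

The shapes occurring in $H^+$ contain the $\kappa\times m$ rectangle. So
every irreducible $\mathfrak S_n$-submodule of $H^+$ has dimension at least
the number of standard tableaux of that rectangle, which is
\[
R=(\kappa m)!\prod_{i=0}^{\kappa-1}\frac{i!}{(m+i)!}.
\]
Since $n-n_0\leq\kappa m\leq n$, Stirling's formula gives the stated bounds
on $R$. A contraction by $m'$ determinants is a
$\mathrm{GL}_\kappa$-equivariant map to
$\det^{m'}\otimes(\rr^\kappa)^{\otimes(n-\kappa m')}$, all of whose
constituents have $\lambda_\kappa\geq m'$. It therefore kills $H^-$ when
$m'\geq m$.

We claim that $U=H^-+O$ does not catch $T$ if $\dim O\leq\Delta$. Suppose
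that it does, and let $A,B,C$ be given by Proposition \ref{prop:three}. In
each of these branches, walk to a leaf by always entering a smallest
subbranch. The subbranches $B_1,\ldots,B_h$ that are passed over cover $n-3$
leaves, and $h\leq3\log_2n$. For large $n$ one of them has at least $2k$
leaves. Apply Lemma \ref{lem:det} to that one with our $k$, and to the others
with $0$ in place of $k$. The tensor product of the resulting maps $f_j$ is a
determinant contraction $F$ of $H$ with at most $n_0$ remaining leaves. So
$F(H^-)=0$. Proposition \ref{prop:three} and repeated use of \eqref{eq:c}
give
\[
\Delta\geq\dim F(O)=\dim F(U)\geq\prod_j\delta(B_j,f_j)\geq2^k,
\]
a contradiction. Adding tangent spaces one at a time, we conclude that
$\dim E=\Delta$ and $E\cap H^-=0$.

Let $E'$ and $W'$ be the projections of $E$ and $W$ to $H^+$ along $H^-$, and
write $\Pi_Y$ for the orthogonal projection onto a subspace $Y$. If $gE$
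meets $W$ nontrivially, then $gE'$ meets $W'$ nontrivially, and so
$\operatorname{tr}(\Pi_{gE'}\Pi_{W'})\geq1$. The average of $\Pi_{gE'}$ over
$g$ is positive semidefinite, has trace $\Delta$, and commutes with
$\mathfrak S_n$. The eigenspace of any nonzero eigenvalue is a submodule of
$H^+$, so all eigenvalues are at most $\Delta/R$. The nonnegative random
variable $\operatorname{tr}(\Pi_{gE'}\Pi_{W'})$ thus has mean at most
$\Delta\dim W/R$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
By choosing $C$ large we may assume that Lemma \ref{lem:spread} applies and
that $r\leq R/(12\kappa\Delta^2)$. For each of the given trees fix a space
$E$ as in that lemma. Let $T_i$ be the relabeled trees and $E_i$ the
relabeled spaces. The $E_i$ are independent random variables.

Call a direct sum of $d$ tangent spaces of $T_i$, each of dimension $d$, a
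\emph{block} of $T_i$. Then $E_i$ is a direct sum of $nd^2$ blocks. If
generic blocks of $T_1,\ldots,T_r$ have a direct sum, then condition (b) of
Proposition \ref{prop:criterion} holds and the tuple is identifiable.

Otherwise let $I\subseteq[r]$ be a minimal set whose generic blocks are
linearly dependent. Put $\ell=\#I$, and let $U$ be the sum of a generic
choice of these blocks, so that $\dim U\leq\ell d^2$. By minimality, for each
$i\in I$ the sum of the other chosen blocks meets a generic block of $T_i$
nontrivially. By semicontinuity of rank it meets every block of $T_i$
nontrivially. Hence
\[
\dim(U\cap E_i)\geq nd^2\qquad(i\in I).
\]
Let $J\subseteq I$ be maximal such that the sum $W=\sum_{j\in J}E_j$ is
direct. The last inequality gives $1\leq\#J\leq\ell/n$. By maximality,
$E_i\cap W\neq0$ for every $i\in I\setminus J$.

We bound the probability that such a pair $(I,J)$ exists. Fix the pair and
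condition on the $E_j$ with $j\in J$. Since $\dim W\leq\ell\Delta$, each
remaining $E_i$ meets $W$ with probability at most
$\varepsilon=\ell\Delta^2/R$, independently. We have
$\kappa^{-n}\leq\varepsilon\leq1$, so the probability that all of them do is
at most
\[
\varepsilon^{\ell-\ell/n}\leq(\kappa\varepsilon)^\ell.
\]
For given $\ell$ there are at most $\binom r\ell2^\ell\leq(6r/\ell)^\ell$
pairs, and necessarily $\ell\geq n$. The total probability is at most
\[
\sum_{\ell\geq n}\left(\frac{6\kappa\Delta^2r}{R}\right)^\ell
\leq\sum_{\ell\geq n}2^{-\ell}=2^{1-n}.
\]
The last sentence of the theorem follows because the uniform distribution on
trees is invariant under relabeling.
\end{proof}

\section{The Strand Symmetric Model}\label{sec:ssm}

Let $G$ and $\mu$ be as in Theorem \ref{thm:ssm}. Every $M^\mu_T$ lies in the
space $H^G$ of $G$-invariant tensors, which has dimension $\kappa^n/|G|$. We
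first find a large group of symmetries common to all trees.

\begin{lemma}\label{lem:irreducible}
There is a group $\Gamma$ that acts linearly and irreducibly on $H^G$ and
preserves the Zariski closure of the image of $x_T$ for every tree $T$.
\end{lemma}

\begin{proof}
Identify the states with $G\times[\kappa/|G|]$. The characters $\chi$ of $G$
take values $\pm1$. Let $\rr^\kappa=\bigoplus_\chi W_\chi$ be the isotypic
decomposition, and let $D_\chi$ be the diagonal matrix with entry $\chi(g)$
at the state $(g,i)$. Let $\Gamma$ be generated by the tensor products of $n$
invertible equivariant matrices, and by the maps
$D_{\chi_1}\otimes\cdots\otimes D_{\chi_n}$ with $\chi_1\cdots\chi_n=1$. In
the decomposition
\[
H^G=\bigoplus_{\chi_1\cdots\chi_n=1}W_{\chi_1}\otimes\cdots\otimes W_{\chi_n},
\]
the summands are irreducible and pairwise nonisomorphic under the generators
of the first kind. Those of the second kind permute the summands
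transitively. So $H^G$ is irreducible.

A generator of the first kind acts on $x_T(\theta)$ by multiplying the
pendant matrices by equivariant matrices. One of the second kind replaces
each edge matrix $M_e$ by the equivariant matrix
$D_{\chi_e}M_eD_{\chi_e}$, where $\chi_e$ is the product of the $\chi_i$ on
one side of $e$. Indeed, the three diagonal factors at each interior vertex
cancel. In both cases we restore the row sums by working from the leaves to
the root. At each edge, factor out the diagonal matrix of row sums, which is
equivariant and generically invertible, and absorb it into the edge above or
finally into $\pi p$. Thus each generator maps a generic $x_T(\theta)$ into
the image of $x_T$.
\end{proof}

The exchange step in the next proof is the stationarity argument of
Blomenhofer and Casarotti \cite{BC}, who trace it to \AA dlandsvik and
Nenashev and who study joins in \cite{BC2}. We arrange it so that the loss
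does not depend on the number of distinct trees.

\begin{proof}[Proof of Theorem \ref{thm:ssm}]
Suppose that some $m$-tuple is not independent. Then there are a tree $T$ and
a tuple of length less than $m$ such that $K=\dim(\tau\cap S)\geq1$. Here
$\tau$ is a generic tangent space of $T$, and $S$ is the sum of generic
tangent spaces of the tuple. As long as appending some tree to the tuple
increases $K$, append it. Since $K\leq d$, this stops at a tuple of length
$\ell\leq m+d-2$.

Let $S'$ be obtained from $S$ by giving one member of the tuple new generic
parameters. Both $\tau\cap S$ and $\tau\cap S'$ have dimension $K$. They lie
in $\tau\cap(S+S')$, which also has dimension $K$ by the stopping rule. So
they are equal. Changing the members one at a time, we see that for fixed
generic $\tau$ the space $\tau\cap S$ is the same for generic choices of $S$.

The vectors that lie in a generic $S$ therefore form a nonzero subspace. By
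Lemma \ref{lem:irreducible}, $\Gamma$ carries generic tangent spaces of each
tree to generic tangent spaces of that tree. So this subspace is invariant,
and equals $H^G$. Hence $\ell d\geq\kappa^n/|G|$, which gives
$m+d-2\geq\rho$.

If $r\leq\rho-2d$, it follows that every tuple of length $r+d-1$ is
independent, and Proposition \ref{prop:criterion}(b) applies. If $r>\rho$,
Lemma \ref{lem:negative} applies.
\end{proof}

\section{Group-Based Models Below the Parameter Count}\label{sec:example}

We construct a model in which one Fourier parameter occurs in only a small
fraction of the distinct Fourier coordinates.

\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $F=\zz_2\times\zz_2$ and $G=F^k\times\zz_2$, and identify $G$ with its
character group. Give $(u,0)$ the label $\sigma\in\{0,1\}^k$ that records
which coordinates of $u$ are nonzero. Give every $(u,1)$ the label $*$. The
label classes are the orbits of the automorphisms
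\[
(u,\epsilon)\mapsto(Au+\epsilon v,\epsilon),
\qquad A\in\operatorname{Aut}(F)^k,\ v\in F^k.
\]
Let $\mu$ be the group-based model on $G$ with uniform root distribution
whose Fourier parameters $a_e(\cdot)$ depend only on the label. The zero
label has parameter $1$ and the others are free. Setting the free parameters
to $1$ gives the identity, and setting them to $0$ gives a positive matrix.
So $\mu$ is admissible, and translations show that it is symmetric.

By the discrete Fourier transform \cite{ES,SS}, the nonzero coordinates of
$x_T$ are indexed by assignments of elements of $G$ to the edges that sum to
zero at each interior vertex. Such a coordinate equals
$\pi\prod_ea_e(\text{label of }e)$. Distinct labelings give distinct
monomials, so $N_T$ is the number of edge labelings that arise.

A labeling arises exactly when the three labels at each interior vertex have
representatives summing to zero. To see sufficiency, work outward from one
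vertex, using an automorphism at each new vertex to match the element already
chosen on the incoming edge. There are thus two kinds of allowed triples.
Either exactly two labels are $*$, or none is $*$ and no coordinate equals
$1$ in exactly one of the three labels.

Consider a complete binary branch with $2^h$ leaves, together with its stem.
Let $\nu_h(\sigma)$ and $y_h$ count its allowed labelings with stem label
$\sigma$ and $*$ respectively, and put $X_h=\sum_\sigma\nu_h(\sigma)$. Then
$\nu_0(\sigma)=y_0=1$, and
\[
y_{h+1}=2y_hX_h,\qquad
\nu_{h+1}(\sigma)=y_h^2+\sum_{\sigma',\sigma''}\nu_h(\sigma')\nu_h(\sigma''),
\]
where the sum is over the allowed triples $(\sigma,\sigma',\sigma'')$.

By induction, $\nu_h$ is nondecreasing in each coordinate. Indeed, when
$\sigma_i$ changes from $0$ to $1$, the terms with
$(\sigma'_i,\sigma''_i)=(1,1)$ remain, and each term with $(0,0)$ can be
replaced by the corresponding term with $(1,0)$, which is no smaller. So each
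coordinate equals $1$ with probability at least $\frac12$ under the
distribution $\nu_h/X_h$.

Draw $\sigma'$ and $\sigma''$ independently from this distribution, and let
$Y$ count the coordinates where both equal $1$. Then $\mathbb E\,Y\geq k/4$,
and exactly $2^Y$ labels $\sigma$ complete an allowed triple. Jensen's
inequality gives
\[
X_{h+1}\geq X_h^2\;\mathbb E\,2^Y\geq2^{k/4}X_h^2 .
\]
It follows that $y_h/X_h\leq2^{h(1-k/4)}$.

Form $T$ by placing one more leaf at the free end of the stem $e$. Then
$n=2^h+1$ and $N_T=X_h+y_h$. Let $U$ be spanned by the coefficient tensors in
$x_T$ of the $y_h$ monomials that involve $a_e(*)$. The derivative of $x_T$
with respect to $a_e(*)$ is generically nonzero and lies in $U$. So $U$
catches $T$, and
\[
\dim U=y_h\leq N_T\,(n-1)^{1-k/4}.
\]
Lemma \ref{lem:negative} completes the proof.
\end{proof}

\end{document}
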